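# ON EXACT SMOOTH REFORMULATIONS OF LOGICAL CONSTRAINTS AND A CHARACTERIZATION OF SIGN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which and/or combinations of equations and inequalities can be rewritten as ordinary nonlinear programming (NLP) without changing their critical point theory. Any number of auxiliary variables is allowed, provided that they stay bounded along with the original ones and that the new $C^2$-constraints satisfy the linear independence constraint qualification. A reformulation is called exact if it preserves the mod 2 homology of the lower level sets of squared distance functions, and if a dense set of these functions has only nondegenerate Karush-Kuhn-Tucker points. We prove that an exact reformulation with unchanged objective function exists if and only if the constraint splits into separate equations, inequalities, and sign constraints $H\cdot G\le 0$. This characterizes the mathematical programs with sign constraints (MPSiC) of Lämmel and Shikhman. If a nonnegative term may be added to the objective function, the constraint must still be a union of orthants of a coordinate subspace. Hence, complementarity, vanishing, switching, orthogonality-type, and cardinality constraints have no exact reformulation. For MPSiC, one auxiliary variable per sign constraint suffices, and the T-index of a nondegenerate T-stationary point becomes the usual quadratic index.

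**Keywords.** Complementarity constraints; Lifting; Logical constraints; Morse theory; Nondegeneracy; Sign constraints.

## 1. Introduction

We consider mathematical programs with logical constraints:

$$\min_x f(x)\quad\text{s.t.}\quad F(x)\in K,\tag{1.1}$$

where $f\in C^2(\mathbb R^n,\mathbb R)$, $F\in C^2(\mathbb R^n,\mathbb R^\ell)$, and $K$ is a nonempty union of coordinate cones. A *coordinate cone* is a product of factors $\{0\}$, $\mathbb R_+$, and $\mathbb R_-$. We call $K$ the *type* of the constraint. Every and/or combination of the conditions $F_i=0$, $F_i\ge0$, $F_i\le0$ has this form. Separate critical point theories have been developed for the following basic types:

| Constraint | Type | Reference |
|---|---|---|
| complementarity | $y_1y_2=0,\ y_1\ge0,\ y_2\ge0$ | [5] |
| vanishing | $y_1\ge0,\ y_1y_2\le0$ | [1] |
| switching | $y_1y_2=0$ | [14] |
| orthogonality-type | $y_1y_2=0,\ y_2\ge0$ | [10] |
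| disjunctive | $\max\{y_1,y_2\}\ge0$ | [6] |
| sign | $y_1y_2\le0$ | [11] |

We denote the last type by $\mathbb K$. Lämmel and Shikhman [11] introduced the corresponding class MPSiC in order to analyze the sign-type regularization [7] of mathematical programs with complementarity constraints (MPCC). As they point out, a sign constraint read as an NLP constraint violates the linear independence constraint qualification (LICQ) at biactive points. Its Karush-Kuhn-Tucker (KKT) points also miss topologically relevant saddle points.

This raises the question of which types really need a theory of their own. The failure of one NLP description leaves open that another one, with additional variables, has the right lower level sets and generically nondegenerate KKT points. We call such a description an *exact model*, see Definition 4.1. Our findings are as follows.

- **Sign constraints have an exact model.** It turns T-stationary points into KKT points and preserves nondegeneracy and indices (Theorem 2.1). In particular, the sign-type regularization can be written as an NLP which inherits LICQ from the MPCC-tailored LICQ.
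- **Sign constraints are the only nonconvex case.** A type has an exact model with unchanged objective function if and only if, up to order and signs of the coordinates, it is a product of copies of $\{0\}$, $\mathbb R_+$, $\mathbb R$, and $\mathbb K$ (Theorem 5.1). Thus MPSiC, supplemented by equality constraints, is precisely the part of (1.1) which reduces to NLP in this sense.
- **An additional term in the objective function does not help for the first four types.** Even with such a term, $K$ must be a union of orthants of a coordinate subspace (Theorem 4.2). For $\ell=2$ this condition is also sufficient. For $\ell\ge3$ we do not classify the types which admit such models.

The obstruction is geometric. In an exact model, every $d$-dimensional cell attached to a lower level set comes from a $d$-dimensional linear subspace inside the corresponding slice of $K$ (Theorem 4.1). Indeed, a descent direction that is visible only to second order folds the cell onto itself, and a folded cell vanishes in mod 2 homology.

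Let us comment on related work. Convex combinations of constraints were used by Kirjner-Neto and Polak [8] for disjunctions. Our model of $\mathbb K$ is the equality version of their device, and geometrically it is the real blow-up of the origin. Stein [16] lifted MPCC to a smooth problem, in which biactive points cause degeneracy. By Theorem 4.2, degeneracy occurs in every model of complementarity that preserves the lower level sets. Levin, Kileel, and Boumal [13] determined when a parametrization by a smooth manifold maps minimizers and first- or second-order points to their counterparts, and they proved nonexistence results for these properties. Here, inequality constraints are admitted and saddle points of all indices are traced. Regularizations such as [7, 12] change the feasible set and recover it only in the limit, whereas our models describe it exactly.

Section 2 treats MPSiC. Section 3 describes the lower level sets for a general type. Exact models are studied in Section 4, and the characterization is proved in Section 5.

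We write $e_i$ for the coordinate vectors. The vector $y_I$ arises from $y$ by setting the entries outside $I$ to zero, and $\mathbb R^I$ is the corresponding subspace. Homology $\mathrm H_*$ is singular with coefficients in $\mathbb Z_2$. The reduced homology $\widetilde{\mathrm H}_*$ of the empty space is $\mathbb Z_2$ in degree $-1$. A KKT point is *nondegenerate* if LICQ and strict complementarity hold and the Hessian of the Lagrange function is nonsingular on the tangent space of the active constraints. The number of negative eigenvalues of this restricted Hessian is the *quadratic index*.

## 2. Mathematical Programs with Sign Constraints

Following [11], we consider

$$\text{MPSiC}:\quad\min_x f(x)\quad\text{s.t.}\quad x\in\mathscr S=\{x\mid g_i(x)\ge0,\ i=1,\dots,r,\ \ H_m(x)G_m(x)\le0,\ m=1,\dots,k\}$$

with $C^2$-functions. Let $b(x)=\{m\mid H_m(x)=G_m(x)=0\}$ be the set of biactive indices. MPSiC-LICQ holds at $x$ if the gradients of those $g_i,H_m,G_m$ which vanish at $x$ are linearly independent. Their common kernel is denoted by $\mathscr T_x$.

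**Definition 2.1 (T-stationarity, [11]).** A point $x\in\mathscr S$ is T-stationary if it is a critical point of

$$L=f-\sum_i\mu_ig_i-\sum_m(\zeta_{H,m}H_m+\zeta_{G,m}G_m),$$

where the multipliers of functions not vanishing at $x$ are zero, and

$$\mu_i\ge0,\quad\zeta_{H,m}G_m(x)\le0,\quad\zeta_{G,m}H_m(x)\le0,\quad\zeta_{H,m}\zeta_{G,m}\ge0.$$

It is nondegenerate if MPSiC-LICQ holds, the multipliers of all vanishing functions are nonzero, and $D^2L(x)$ is nonsingular on $\mathscr T_x$. Its T-index is then the number of negative eigenvalues of $D^2L(x)$ on $\mathscr T_x$ plus $|b(x)|$.

A product $HG$ is nonpositive exactly if zero lies between $H$ and $G$. This suggests the nonlinear program

$$\min_{x,\lambda}f(x)\quad\text{s.t.}\quad g_i(x)\ge0,\quad\lambda_mH_m(x)+(1-\lambda_m)G_m(x)=0,\quad0\le\lambda_m\le1.\tag{2.1}$$

Its feasible set $\widehat{\mathscr S}$ projects onto $\mathscr S$. For $m\notin b(x)$ we have $\lambda_m=G_m/(G_m-H_m)$, while $\lambda_m\in[0,1]$ is arbitrary for $m\in b(x)$. The fibers are therefore cubes.

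**Theorem 2.1 (MPSiC vs. NLP).** *Let $x\in\mathscr S$.*

*a) MPSiC-LICQ at $x$ implies LICQ at all $(x,\lambda)\in\widehat{\mathscr S}$.*

*b) The point $x$ is T-stationary if and only if $(x,\lambda)$ is a KKT point of (2.1) for some $\lambda$.*

*c) A KKT point $(x,\lambda)$ is nondegenerate if and only if $x$ is a nondegenerate T-stationary point. In this case it is the only KKT point over $x$, and its quadratic index equals the T-index of $x$.*

*Proof.* Let $\nu_m$ be the multiplier of the equation, and let $\alpha_m,\beta_m$ be those of $\lambda_m\ge0$ and $1-\lambda_m\ge0$. The KKT equations read

$$Df=\sum_i\mu_iDg_i+\sum_m\nu_m\bigl(\lambda_mDH_m+(1-\lambda_m)DG_m\bigr),\qquad\nu_m(H_m-G_m)+\alpha_m-\beta_m=0.\tag{2.2}$$

The second equation gives:

- $\nu_m=0$ if $H_mG_m<0$;
- $\beta_m=-\nu_mG_m$ if $H_m=0\ne G_m$, where $\lambda_m=1$;
- $\alpha_m=-\nu_mH_m$ if $G_m=0\ne H_m$, where $\lambda_m=0$;
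- $\alpha_m=\beta_m=0$ if $m\in b(x)$.

Thus only gradients of vanishing functions occur in the first equation. Replacing $Df$ by zero yields a).

For b), put $\zeta_{H,m}=\nu_m\lambda_m$ and $\zeta_{G,m}=\nu_m(1-\lambda_m)$. Conversely, put $\nu_m=\zeta_{H,m}+\zeta_{G,m}$. For $m\in b(x)$ choose $\lambda_m=\zeta_{H,m}/\nu_m$ if $\nu_m\ne0$, and any $\lambda_m\in[0,1]$ otherwise.

In c), either kind of nondegeneracy implies $0<\lambda_m<1$ for $m\in b(x)$. Strict complementarity then says that the non-biactive multipliers of vanishing functions are nonzero. Let $V$ be the common kernel of the active $Dg_i$ and of the forms $\lambda_mDH_m+(1-\lambda_m)DG_m$ with $H_mG_m=0$. LICQ is equivalent to the independence of these forms. The tangent space of (2.1) is isomorphic to $V\times\mathbb R^{b(x)}$, and the restricted Hessian is

$$(\xi,\delta)\mapsto\xi^TD^2L(x)\xi-2\,\delta\cdot u(\xi),\qquad u_m(\xi)=\nu_m(DH_m-DG_m)\xi.\tag{2.3}$$

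If $u:V\to\mathbb R^{b(x)}$ is not onto, this form is singular. LICQ together with the surjectivity of $u$ is equivalent to MPSiC-LICQ together with $\nu_m\ne0$ for all $m\in b(x)$. In that case $\ker u=\mathscr T_x$. Use $\tau\in\mathscr T_x$ and $u$ as coordinates on $V$. A linear shift of $\delta$ turns (2.3) into $\tau^TD^2L(x)\tau-2\delta\cdot u$. The second summand is nonsingular and has $|b(x)|$ negative eigenvalues. Finally, the multipliers $\zeta$ are unique and determine $\lambda$. □

We shall use the following consequence of Smale's mapping theorem [15], see also [9].

**(V)** *If a compact locally contractible subset of a Euclidean space is projected linearly with convex fibers, then the projection is a homotopy equivalence onto its image.*

Put $\mathscr S_a=\{x\in\mathscr S\mid f(x)\le a\}$. Under the assumptions below, we obtain the two theorems of Morse theory whose proofs are omitted in [11].

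**Corollary 2.1 (Deformation and cell-attachment).** *Let $a<b$, let $\mathscr S_b$ be compact, and let MPSiC-LICQ hold on it. If no T-stationary point has its value in $[a,b]$, then $\mathscr S_b$ is homotopy-equivalent to $\mathscr S_a$. If there is exactly one, and it is nondegenerate with T-index $d$ and value in $(a,b)$, then $\mathscr S_b$ is homotopy-equivalent to $\mathscr S_a$ with a $d$-cell attached.*

*Proof.* By Theorem 2.1 and the Morse theory for NLP [4], the assertions hold for the lower level sets of (2.1). Since $a$ and $b$ are not KKT values, the constraints describing these sets satisfy the Mangasarian-Fromovitz condition. The sets are therefore topological manifolds with boundary [3], and (V) applies. □

The word "homeomorphic" in [11, Theorem 2.2] has to be read as "homotopy-equivalent". In [11, Example 2.1], the set $\mathscr S_b$ has a cut point, whereas $\mathscr S_a$ has none.

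For complementarity constraints $0\le F_{1,j}\perp F_{2,j}\ge0$, the sign-type regularization now becomes

$$F_{1,j}\ge-t,\quad F_{2,j}\ge-t,\quad\lambda_jF_{1,j}+(1-\lambda_j)F_{2,j}=t,\quad0\le\lambda_j\le1.$$

By Theorem 2.1 and [11, Theorem 4.1], these constraints satisfy LICQ for small $t>0$ near any MPCC feasible point with MPCC-LICQ. The KKT points of this NLP comprise all T-stationary points of the regularization, including the saddle points which the description in [7] misses.

## 3. Mathematical Programs with Logical Constraints

To prove nonexistence, it suffices to consider the simplest instances of (1.1), namely

$$\min_y f_p(y)=\tfrac12\|y-p\|^2\quad\text{s.t.}\quad y\in K.$$

We write $K^{\le a}$ and $K^{<a}$ for the lower level sets of $f_p$ on $K$, and $c_I=f_p(p_I)$.

For $\bar y\in K$ with support $I$, let $J$ be the complement of $I$. The *slice* of $K$ at $\bar y$ is the type

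$$K[\bar y]=\{y\in\mathbb R^J\mid\bar y+y\in K\}.$$

It depends only on the signs of $\bar y$. We have $K[0]=K$, and slices of slices are slices.

Let $K'\subset\mathbb R^J$ be a type and let $w\in\mathbb R^J$ have *full support*, i.e. $w_j\ne0$ for all $j\in J$. We define the simplicial complex

$$\Delta(K',w)=\{J'\subset J\mid w_{J'}\in K'\}$$

and realize it in the standard simplex. It depends only on the signs of $w$. Put $\beta(K',w)=\dim\widetilde{\mathrm H}_*(\Delta(K',w))$. For $y\in K'$ with $w_jy_j>0$ for some $j$, let

$$\rho_w(y)=\frac{\bigl(\max\{w_jy_j,0\}\bigr)_{j\in J}}{\sum_{j\in J}\max\{w_jy_j,0\}}\in\Delta(K',w).$$

The map $\rho_w$ is continuous and invariant under positive scaling. It is defined at every $y\in K'\setminus\{0\}$ with $w\cdot y\ge0$.

The next lemma is an elementary case of stratified Morse theory [2]. We need the explicit form of the isomorphism.

**Lemma 3.1 (Lower level sets).** *Let the numbers $c_I$ be pairwise different, so that $p$ has no zero entry. Let $c<b$ be such that no $c_I$ lies in $(c,b]$.*

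*a) If $c\ne c_I$ for all $I$ with $p_I\in K$, then $\mathrm H_*(K^{\le b},K^{<c})=0$.*

*b) Let $c=c_I$, $\bar y=p_I\in K$, and $w=p-\bar y$. Then*

$$\mathrm H_d(K^{\le b},K^{<c})\cong\widetilde{\mathrm H}_{d-1}\bigl(\Delta(K[\bar y],w)\bigr).$$

*The class of a singular $d$-disc close to $\bar y$ corresponds to the image of its boundary under $y\mapsto\rho_w(y_J)$.*

*Proof.* Cover $K$ by all coordinate cones $P\subset K$. This family is closed under intersection. All sets below are semialgebraic, so Mayer-Vietoris sequences are available. By induction and the five lemma, a map is a homology isomorphism if it is one on each piece.

The minimizer of $f_p$ on $P$ is $p_{I(P)}$, where $I(P)=\{i\mid p_ie_i\in P\}$. If $c_{I(P)}\ne c$, the convex sets $P\cap K^{\le b}$ and $P\cap K^{<c}$ are both empty or both nonempty. This proves a).

For b), put

$$U=\{y\in K^{\le b}\mid p_iy_i>0,\ i\in I\},\qquad U^<=U\cap K^{<c}.$$

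The map $y\mapsto\rho_w(y_J)$ is defined on $U^<$, because $w_jy_j\le0$ for all $j\in J$ implies $f_p(y)\ge c$.

If $\bar y\notin P$, then $P\cap U=\emptyset$ and $c_{I(P)}\ne c$. If $\bar y\in P$, then $P\cap U$ and $P\cap K^{\le b}$ are convex and nonempty. In this case the convex sets $P\cap U^<$ and $P\cap K^{<c}$, and the simplex on $I(P)\setminus I$, are all empty or all nonempty. Our map sends the first of them into the third.

Hence $\mathrm H_*(U,U^<)\cong\mathrm H_*(K^{\le b},K^{<c})$, and $U^<\to\Delta(K[\bar y],w)$ is a homology isomorphism. Since $U$ is star-shaped with center $\bar y$, the boundary map gives $\mathrm H_d(U,U^<)\cong\widetilde{\mathrm H}_{d-1}(U^<)$. □

## 4. Exact Models

**Definition 4.1 (Exact model).** A *model* of a type $K\subset\mathbb R^\ell$ is a triple $(N,\pi,\psi)$ with the following properties:

- $N\subset\mathbb R^q$ is given by finitely many $C^2$-equations and inequalities which satisfy LICQ at all its points;
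- $\pi\in C^2(\mathbb R^q,\mathbb R^\ell)$ is proper on $N$, and $\pi(N)=K$;
- $\psi\in C^2(\mathbb R^q,\mathbb R)$ is nonnegative on $N$.

Put $\varphi_p=f_p\circ\pi+\psi$, with lower level sets $N^{\le a}$ and $N^{<a}$. The model is *exact* if:

E1: for all $p$ and all $a$ which are not KKT values of $\varphi_p$ on $N$, the map $\pi:N^{\le a}\to K^{\le a}$ is a homology isomorphism;

E2: for a dense set of $p$, all KKT points of $\varphi_p$ on $N$ are nondegenerate.

A model turns (1.1) into the NLP of minimizing $f(x)+\psi(z)$ subject to $F(x)=\pi(z)$ and $z\in N$. The case $\psi=0$ leaves the objective function unchanged. There is no bound on $q$, and the constraints describing $N$ may couple all coordinates.

Fix an exact model. We call $p$ *good* if it and all vectors obtained from it by sign changes have two properties: the numbers $c_I$ are pairwise different, and all KKT points with value at most $\frac12\|p\|^2+1$ are nondegenerate. The second property is open. Indeed, by properness and LICQ, such KKT points for $p'\to p$ accumulate at such KKT points for $p$, and nondegeneracy persists. Hence the good vectors form an open and dense set.

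Near $z\in N$, the active constraints define a $C^2$-manifold, which we call the *active manifold*. Its tangent space at $z$ is denoted by $T_z$. We use the cell-attachment theorem for NLP [4] in the following form.

**(M)** *Let $N^{\le b}$ be compact and contain only nondegenerate KKT points. Let $c<b$, with no KKT value in $(c,b]$. Then $\mathrm H_*(N^{\le b},N^{<c})$ has a basis with one element for each KKT point $z$ of value $c$. In a chart of the active manifold, this element is represented by any small ellipsoid around $z$ in a maximal subspace on which the Hessian is negative definite.*

**Theorem 4.1 (Cells come from linear subspaces).** *Let $(N,\pi,\psi)$ be an exact model and let $p$ be good.*

*a) Every KKT point $z$ with $\varphi_p(z)<\frac12\|p\|^2+1$ satisfies $\psi(z)=0$ and $\pi(z)=p_I$ for some $I$.*

*Now fix $\bar y=p_I\in K$ and $w=p-\bar y$. For a KKT point $z$ of value $c_I$ and quadratic index $d$, let $M$ be the restriction of $D\pi(z)$ to $T_z$. Put $M_Jv=(Mv)_J$ and $L_z=M_JT_z$.*

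*b) The subspace $L_z$ has dimension $d$ and lies in $K[\bar y]\cap w^\perp$. The images under $\rho_w$ of the unit spheres of these subspaces, one for each $z$, form a basis of $\widetilde{\mathrm H}_*(\Delta(K[\bar y],w))$.*

*c) We have $\operatorname{rank}M=|I|+d$ and $\dim T_z\ge|I|+2d$. The restricted Hessian is positive semidefinite on $\ker M$.*

*Proof.* We proceed in three steps.

**Step 1: Location of the KKT points.** There are finitely many KKT points in the range considered. Let $c<\frac12\|p\|^2+1$, and take $b>c$ close to $c$. By E1, the five lemma, and the direct limit $a\uparrow c$, the map

$$\pi_*:\mathrm H_*(N^{\le b},N^{<c})\to\mathrm H_*(K^{\le b},K^{<c})\tag{4.1}$$

is an isomorphism. By (M) and Lemma 3.1 a), the value of a KKT point $z$ is therefore some $c_I$.

For $p'$ near $p$, the point $z$ continues to a $C^1$-family $z(p')$ of KKT points on the same active manifold. These $p'$ are good, so continuity gives

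$$\varphi_{p'}(z(p'))=\tfrac12\|p'-p'_I\|^2.$$

The gradient of the left-hand side is $p'-\pi(z(p'))$, and that of the right-hand side is $p'-p'_I$. Thus

$$\pi(z(p'))=p'_I,\tag{4.2}$$

and comparing values gives $\psi(z)=0$. This proves a).

**Step 2: First-order information.** In a $C^2$-chart of the active manifold centered at $z$, write

$$\pi(v)=\bar y+Mv+\tfrac12Q(v)+o(\|v\|^2),$$

where $Q$ is quadratic. Since $z$ minimizes $\psi$, we have $D\psi=0$ and $D^2\psi\succeq0$ in this chart. Stationarity gives $w^TM=0$, and the Hessian $\mathcal H$ of $\varphi_p$ satisfies

$$\mathcal H(v,v)=\|Mv\|^2-w\cdot Q(v)+D^2\psi(v,v).\tag{4.3}$$

For small $v$ we have $\pi(v)_J\in K[\bar y]$. Since $K[\bar y]$ is a closed cone, it follows that $L_z\subset K[\bar y]\cap w^\perp$.

Differentiate the stationarity equation and (4.2) in a direction $\dot p$. This gives $\mathcal H\dot z=M^T\dot p$ and $M\dot z=\dot p_I$, hence

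$$\mathcal H(\dot z,\dot z)=\|\dot p_I\|^2.$$

The image of $M$ contains $\mathbb R^I$, so $\operatorname{rank}M=|I|+\dim L_z$. The vectors $\dot z$ form a subspace of this dimension on which $\mathcal H$ is positive semidefinite. Those with $\dot p\in\mathbb R^J$ form a subspace of dimension $\dim L_z$ on which $\mathcal H$ vanishes. Since $\mathcal H$ is nonsingular with $d$ negative eigenvalues, we obtain

$$\dim T_z\ge d+|I|+\dim L_z,\qquad\dim L_z\le d.\tag{4.4}$$

**Step 3: The cell does not fold.** Let $V\subset T_z$ be any maximal subspace on which $\mathcal H$ is negative definite. Write $V=R\oplus X$ with $X=V\cap\ker M_J$. We show that $X=\{0\}$.

Represent the cell of $z$ by the points $\varepsilon^2r+\varepsilon\xi$, where $r\in R$, $\xi\in X$, and $\|r\|^2+\|\xi\|^2\le1$. Let $\Sigma$ be the boundary sphere of this parameter ball. Uniformly on $\Sigma$,

$$\varepsilon^{-2}\,\pi(\varepsilon^2r+\varepsilon\xi)_J\ \longrightarrow\ \omega(r,\xi)=M_Jr+\tfrac12Q(\xi)_J\in K[\bar y]\qquad(\varepsilon\to0).$$

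If $\xi\ne0$, then $w\cdot\omega=\frac12w\cdot Q(\xi)>0$ by (4.3). If $\xi=0$, then $\omega=M_Jr\ne0$ and $w\cdot\omega=0$. So $\rho_w\circ\omega$ is defined on all of $\Sigma$.

Sufficiently close maps into a finite complex are homotopic. By Lemma 3.1 b), the cell of $z$ therefore corresponds to the class $(\rho_w\circ\omega)_*[\Sigma]$. By (M) and (4.1), these classes form a basis. In particular, none of them is zero.

Suppose that $X\ne\{0\}$. Triangulate $\Sigma$ by the orthants with respect to bases of $R$ and $X$. The involution $(r,\xi)\mapsto(r,-\xi)$ arranges the top-dimensional simplices in pairs, and it leaves $\omega$ invariant. The image of the fundamental cycle thus vanishes modulo 2, a contradiction.

Hence $M_J$ is injective on $V$. By (4.4), it maps $V$ isomorphically onto $L_z$, which proves b). The first two assertions in c) follow from Step 2. The last one holds because every vector with $\mathcal H(v,v)<0$ lies in some such $V$. □

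We first exploit the one-dimensional cells. The vectors $\pm e_j$ which belong to a slice $K'$ are called its *vertices*. By *components* of $K'$ we mean those of $K'\setminus\{0\}$. A sign vector $t\in\{\pm1\}^J$ *selects* the vertices of the form $t_je_j$.

**Lemma 4.1 (Disconnected slices).** *Let $K$ have an exact model, and let $K'$ be a slice.*

*a) Let $t$ select vertices from different components. For every good $p=\bar y+w$ with $K[\bar y]=K'$ and $\operatorname{sign}w=t$, one of the subspaces $L_z$ is a line whose two rays lie in different components.*

*b) If $K'$ has more than one component, then it has exactly two, and their vertex sets are negatives of each other.*

*Proof.* a) For the lines $L_z=\mathbb Rv$, the classes $\rho_w(v)+\rho_w(-v)$ span $\widetilde{\mathrm H}_0(\Delta(K',w))$. The selected vertices which carry $\rho_w(v)$ lie in the component of $v$. If $v$ and $-v$ were always in the same component, the span could not contain the sum of two vertices from different components.

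b) For different components $X,Y$, let $E(X,Y)$ be the set of indices $j$ such that one of $\pm e_j$ lies in $X$ and the other in $Y$. These sets are disjoint for different unordered pairs $\{X,Y\}$.

Suppose that a vertex $u\in X$ satisfies $-u\notin Y$ for some $Y\ne X$. Take a vertex $u'\in Y$. The indices of $u$ and $u'$ are different, and they do not belong to a common set $E(\cdot,\cdot)$. We can therefore choose $t$ so that it selects $u$ and $u'$ and, on each set $E(\cdot,\cdot)$, selects vertices from one component only.

By a), there is $v\perp w$ with $v\in X'$ and $-v\in Y'$ for some components $X'\ne Y'$. The support of $v$ lies in $E(X',Y')$. By the choice of $t$, all nonzero products $w_jv_j$ have the same sign. This contradicts $v\perp w$.

Thus the negative of each vertex of $X$ lies in every component $Y\ne X$, which proves b). □

**Theorem 4.2 (Necessary condition).** *If $K$ has an exact model, then it is a union of orthants of a coordinate subspace. Every slice with more than one component has the form $P\cup(-P)$ for a coordinate cone $P$.*

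*Proof.* We prove both assertions for all slices $K'\subset\mathbb R^J$ by induction on $|J|$. The case $K'=\{0\}$ is trivial.

Apply the induction hypothesis to the slice at a vertex. It shows that two maximal coordinate cones of $K'$ which share this vertex span the same subspace. Consequently, all maximal cones within one component span the same subspace. This settles the connected case.

Otherwise, Lemma 4.1 b) shows that the vertices of the two components generate coordinate cones $P$ and $-P$. The common span of the maximal cones of a component contains all its vertices. Hence $K'=P\cup(-P)$. □

**Corollary 4.1 (Stable degeneracy).** *Let $K$ be the complementarity, vanishing, switching, or orthogonality type, or the set of vectors in $\mathbb R^\ell$ with at most $s$ nonzero entries, $0<s<\ell$. More generally, let $K$ be a product of types with such a factor. Then every model satisfying E1 has a degenerate KKT point for all $p$ in some nonempty open set.*

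*Proof.* Each of these types has maximal coordinate cones with different spans. By Theorem 4.2, E2 fails. □

## 5. Characterization of Sign Constraints

We call a type *standard* if, after permuting the coordinates and changing their signs, it is a product of copies of $\{0\}$, $\mathbb R_+$, $\mathbb R$, and $\mathbb K$.

Fix an exact model with $\psi=0$. Coordinates which vanish on $K$ contribute only a constant to $\varphi_p$ on $N$, so we delete them. By Theorem 4.2, $K$ is then a union of orthants of $\mathbb R^\ell$, and every slice is a union of orthants of $\mathbb R^J$.

We claim that

$$\dim N=\ell,\tag{5.1}$$

where $\dim N$ is $q$ minus the number of equations. Take a good $p\in K$ and $z\in N$ with $\pi(z)=p$. Then $D\varphi_p(z)=0$. Since $z$ is a nondegenerate KKT point, no inequality is active and the Hessian $M^TM$ is nonsingular. So $M$ is injective, and it has rank $\ell$ by Theorem 4.1 c).

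In the situation of Theorem 4.1, let $C_z$ be the image of the tangent cone of $N$ at $z$ under $\xi\mapsto(D\pi(z)\xi)_J$. Denote its polar cone in $\mathbb R^J$ by $C_z^\circ$.

**Lemma 5.1 (Cones of a KKT point).** *Let $\psi=0$, let $p=\bar y+w$ be good, and put $K'=K[\bar y]$. Let $z$ be a KKT point over $\bar y$ with quadratic index $d$.*

*a) The cone $C_z$ is convex, $L_z\subset C_z\subset K'$, and $\dim C_z\le|J|-d$. If $C_z=L_z$, then $|J|=2d$.*

*b) The relative interior of $C_z^\circ$ is open in $L_z^\perp$ and contains $w$. There is a nonzero polynomial $\chi_z$ on $L_z^\perp$, of degree at most $\ell$, such that $z$ is a nondegenerate KKT point of $\varphi_{\bar y+w'}$ for all $w'\in\operatorname{ri}C_z^\circ$ with $\chi_z(w')\ne0$.*

*c) If $w'\in\mathbb R^J$ has full support, then $\varphi_{\bar y+w'}$ has at most $\beta(K',w')$ nondegenerate KKT points over $\bar y$. In particular, $\beta(K',w')>0$ for all $w'\in C_z^\circ$ with full support.*

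*Proof.* By LICQ and (5.1), the tangent cone is generated by $T_z$ and $\ell-\dim T_z$ further vectors, one for each active inequality. Let $v_i$ be their images in $C_z$. The corresponding multipliers are $-w\cdot v_i>0$. Difference quotients show that $C_z\subset K'$, and Theorem 4.1 c) gives

$$\dim C_z\le d+\ell-\dim T_z\le|J|-d.$$

If $C_z=L_z$, no inequality is active. Then $z$ is also a KKT point for the good vector $\bar y-w$. By (4.3), the two Hessians are negatives of each other on $\ker M$. Both are positive semidefinite there, so they vanish. Hence $\dim\ker M\le d$ and $\ell=\dim T_z\le|I|+2d$. The reverse inequality is part of Theorem 4.1 c), and a) follows.

For b), note that $\operatorname{ri}C_z^\circ=\{w'\in L_z^\perp\mid w'\cdot v_i<0\text{ for all }i\}$. For such $w'$, the point $z$ is a KKT point with strict complementarity. Let $\chi_z(w')$ be the determinant of the form $\|Mv\|^2-w'\cdot Q(v)$. It does not vanish at $w$.

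For c), continue the nondegenerate KKT points to a good $p'$ close to $\bar y+w'$. By Theorem 4.1 a), each of them lies over some $p'_{I'}$. This point is close to $\bar y$, and $\bar y+w'$ has no zero entry, so $I'=I$. Theorem 4.1 b) now bounds their number. The last assertion follows by approximating $w'$ with vectors as in b). □

We can now prove the main result.

**Theorem 5.1 (Characterization of sign constraints).** *A type has an exact model with $\psi=0$ if and only if it is standard.*

*Proof.* For a standard type, minimizing $f_p$ is an MPSiC in those coordinates which are not fixed to zero. We take the model (2.1). Its lower level sets are compact and semialgebraic, so E1 follows from (V). If $p$ has no zero entry, all T-stationary points are nondegenerate: the multipliers of vanishing coordinates are $\pm p_i$, and the Hessian is the identity. Theorem 2.1 gives E2.

For the converse, we show by induction on $|J|$ that every slice $K'\subset\mathbb R^J$ is standard. The case $J=\emptyset$ is trivial.

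**Step 1: Disconnected slices.** By Theorem 4.2, we have $K'=P\cup(-P)$ for an orthant $P$. If $|J|=1$, then $K'=\mathbb R$. Otherwise, Lemma 4.1 a) gives a line $L_z$ which meets both components. A convex cone of dimension at least two remains connected when the origin is removed. Hence $C_z=L_z$, and Lemma 5.1 a) yields $|J|=2$. Thus $K'$ equals $\mathbb K$ up to a sign change.

**Step 2: Reduction to a commutation property.** From now on, let $K'$ have one component. Let $S\subset\{\pm1\}^J$ consist of the sign vectors of its orthants. Write $s^A$ for the vector $s$ with the signs in $A$ reversed. A *block at* $s\in S$ is a minimal nonempty set $A$ with $s^A\in S$. Any two elements of $S$ are joined by a sequence of reversals of blocks.

The slice is standard exactly if $S$ arises from one element by reversing arbitrary unions of fixed, pairwise disjoint sets of size at most two. By induction, every nonempty *half* $\{s\in S\mid s_j=\sigma\}$, $\sigma=\pm1$, has this form. No block equals $J$, since otherwise $S=\{s,-s\}$ and $K'$ is disconnected. Every block is therefore a block in some half, and it has at most two elements.

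It suffices to prove:

$$\text{different blocks }A,B\text{ at any }s\in S\text{ are disjoint, and }s^{A\cup B}\in S.\tag{5.2}$$

Indeed, $B$ is then also a block at $s^A$. Otherwise some $\{j\}\subsetneq B$ would be a block at $s^A$. Applying (5.2) at $s^A$ to $A$ and $\{j\}$ would give $s^{\{j\}}\in S$, contrary to the minimality of $B$. So all elements of $S$ have the same pairwise disjoint blocks, and $K'$ is standard.

If $A\cup B\ne J$, then $s,s^A,s^B$ lie in a common half, and (5.2) holds by induction. We may thus assume that $A\cup B=J$.

**Step 3: The blocks are disjoint.** Otherwise $|J|=3$ and $A\cap B=\{j\}$. The vector $t=s^{\{j\}}$ is not in $S$. It differs from each of $s,s^A,s^B$ in one coordinate, and these three coordinates are different. So $\Delta(K',t)$ is the boundary of a triangle. Theorem 4.1 provides a KKT point with $d=2$, and Lemma 5.1 a) gives $2\le\dim C_z\le1$, a contradiction.

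**Step 4: Reduction to three types.** Suppose that $s^{A\cup B}=-s\notin S$. Every element of $S$ then agrees with $s$ in some coordinate $j$. If $j\in A$, the corresponding half has the block $B$. It has no other block, as this would be a proper subset of $A$. So the half is $\{s,s^B\}$. The case $j\in B$ is symmetric, and we obtain $S=\{s,s^A,s^B\}$. After sign changes,

$$K'=\mathbb R^J_-\ \cup\ (\mathbb R^A_+\times\mathbb R^B_-)\ \cup\ (\mathbb R^A_-\times\mathbb R^B_+).$$

For $w>0$, the complex $\Delta(K',w)$ consists of two disjoint simplices. So a good $\bar y+w$ has a KKT point $z$ with $L_z=\mathbb Rv$, where $v\neq 0$ and $v\perp w$. We distinguish three cases.

*Case $|A|=|B|=1$.* Here $\dim C_z\le1$, so $C_z=L_z$ and $-w\in C_z^\circ$. But $\Delta(K',-w)$ is a simplex, contrary to Lemma 5.1 c).

*Case $|A|=|B|=2$.* The vector $v\in K'$ has entries of both signs. Replacing it by $-v$ if necessary, we have $0\ne v_A\ge0$ and $0\ne v_B\le0$. The projection of $C_z$ to $\mathbb R^A$ is a convex cone in $\mathbb R^A_+\cup\mathbb R^A_-$ which contains the line $\mathbb Rv_A$. It therefore equals this line. The same holds for $B$.

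We may thus add to $w$ any vector of $\mathbb R^A$ orthogonal to $v_A$, and any vector of $\mathbb R^B$ orthogonal to $v_B$, without leaving $C_z^\circ$. In this way we find $w'\in C_z^\circ$ with one positive and one negative entry in each block. Then $\Delta(K',w')$ is a path with three edges, contrary to Lemma 5.1 c).

*Case $A=\{1,2\}$, $B=\{3\}$.* Inspection of the eight sign vectors shows that $\Delta(K',w)$ has two contractible components if

$$w_3>0,\qquad\max\{w_1,w_2\}>0,\tag{5.3}$$

and that it is contractible otherwise. Since the good vectors form an open and dense set, Baire's theorem lets us fix $\bar y$ with $K[\bar y]=K'$ such that $\bar y+w$ is good for a dense set of $w\in\mathbb R^J$.

Each such $w$ in (5.3) gives a KKT point $z$ with $d=1$. By Lemma 5.1 a) and b), both $C_z$ and $C_z^\circ$ are half-planes. By Lemma 5.1 c), $C_z^\circ$ lies in the closure of (5.3), so its boundary line lies in $\{w_3=0\}$. Hence $\operatorname{ri}C_z^\circ$ consists of the positive multiples of the points of a line $\Lambda_z$ in the plane $\{w_3=1\}$. This line passes through $w/w_3$ and avoids the open negative quadrant. It thus has an equation

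$$a_1w_1+a_2w_2=a_0,\qquad a_0,a_1,a_2\ge0.\tag{5.4}$$

Call a point of $\Lambda_z$ *exceptional* if $\chi_z$ vanishes on all its multiples. Each line has at most $\ell$ exceptional points. We shall find two lines which cross at a point of full support that is exceptional for neither.

First take lines through points whose two coordinates tend to $+\infty$. After interchanging $w_1$ and $w_2$ if necessary, infinitely many of them have $a_1>0$. By (5.4), they cross the axis $\{w_2=0\}$ at points tending to infinity. Fix $\ell+2$ of them with different crossing points $(\gamma_i,0)$, $\gamma_i>0$.

Next take a line $\Lambda$ through a point close to $(-1,0)$ with $w_2>0$. By (5.4), $\Lambda$ tends to the axis as this point tends to $(-1,0)$, but it differs from the axis. It therefore crosses the fixed lines at $\ell+2$ different points close to the $(\gamma_i,0)$. At most one of these points lies on the axis, and at most $\ell$ are exceptional for $\Lambda$. A remaining point has full support. Being close to $(\gamma_i,0)$ but different from it, it is not exceptional for the corresponding fixed line either.

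For a suitable positive multiple $w'$ of this point, Lemma 5.1 b) gives two nondegenerate KKT points over $\bar y$. They are different, since their lines are. This contradicts Lemma 5.1 c), because $\beta(K',w')\le1$.

All three cases are impossible. Hence (5.2) holds, and $K'$ is standard. □

Neither of the conditions E1 and E2 can be omitted in our results.

**Example 5.1 (Necessity of E1 and E2).** Let $K$ be the complementarity type and $\psi=0$. The model $N=\mathbb R$, $\pi(z)=(\max\{z,0\}^3,\max\{-z,0\}^3)$, cf. [16], is a homeomorphism and satisfies E1. However, $z=0$ is a degenerate KKT point for every $p$. The model

$$N=\{(r,u)\mid r\ge0,\ u(1-u)=0\},\qquad\pi(r,u)=(ur,(1-u)r)$$

satisfies E2. It violates E1, since it disconnects the two branches. □

By Theorem 5.1, the disjunctive type has no exact model with $\psi=0$. An additional term changes this, so Theorems 4.2 and 5.1 concern different classes.

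**Example 5.2 (Disjunction with an additional term).** Let $K=\{y\in\mathbb R^2\mid\max\{y_1,y_2\}\ge0\}$. As in [8], put

$$N=\{(y,\lambda)\mid\lambda y_1+(1-\lambda)y_2\ge0,\ 0\le\lambda\le1\},\qquad\pi(y,\lambda)=y.$$

LICQ holds on $N$. For $y\neq 0$ define

$$\lambda^*(y)=\frac{\|y\|+y_1}{2\|y\|+y_1+y_2},\qquad\psi(y,\lambda)=\|y\|^3\bigl(\lambda-\lambda^*(y)\bigr)^2.$$

The function $\psi$ extends to a $C^2$-function which vanishes at $y=0$ together with its first and second derivatives. For $y\in K\setminus\{0\}$, the point $(y,\lambda^*(y))$ lies in $N$, and it lies in the interior of $N$ if $y$ is interior to $K$. Thus $N^{\le a}$ projects onto $K^{\le a}$ with intervals as fibers, and E1 follows from (V).

Let $p$ have no zero entry. A KKT point with $y\ne0$ satisfies $\lambda=\lambda^*(y)$, since otherwise $\lambda$ can be moved towards $\lambda^*(y)$ with first-order descent. This leaves three possibilities.

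- If $y$ is interior to $K$, then $y=p$ and the Hessian is positive definite.
- If $y=(y_1,0)$ with $y_1<0$, then $\lambda=0$ and $y_1=p_1$. The two multipliers are $-p_2$ and $p_1p_2$, and the restricted Hessian is positive. The other boundary ray is symmetric.
- If $y=0$, then $-p=\nu(\lambda,1-\lambda)$ with $\nu>0$ and $0<\lambda<1$. As in (2.3), the restricted Hessian is nonsingular with one negative eigenvalue.

Hence E2 holds, and the model is exact.

Every union of orthants of a coordinate subspace of $\mathbb R^2$ is standard or, up to signs, the disjunctive type. So the condition of Theorem 4.2 is necessary and sufficient for $\ell=2$. □

## References

[1] D. Dorsch, V. Shikhman, O. Stein, Mathematical programs with vanishing constraints: critical point theory, J. Global Optim. 52 (2012), 591-605.

[2] M. Goresky, R. MacPherson, Stratified Morse Theory, Springer, Berlin, 1988.

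[3] J. Guddat, H.T. Jongen, J.J. Rückmann, On stability and stationary points in nonlinear optimization, J. Austral. Math. Soc. Ser. B 28 (1986), 36-56.

[4] H.T. Jongen, P. Jonker, F. Twilt, Nonlinear Optimization in Finite Dimensions, Kluwer Academic Publishers, Dordrecht, 2000.

[5] H.T. Jongen, J.J. Rückmann, V. Shikhman, MPCC: critical point theory, SIAM J. Optim. 20 (2009), 473-484.

[6] H.T. Jongen, J.J. Rückmann, O. Stein, Disjunctive optimization: critical point theory, J. Optim. Theory Appl. 93 (1997), 321-336.

[7] A. Kadrani, J.P. Dussault, A. Benchakroun, A new regularization scheme for mathematical programs with complementarity constraints, SIAM J. Optim. 20 (2009), 78-103.

[8] C. Kirjner-Neto, E. Polak, On the conversion of optimization problems with max-min constraints to standard optimization problems, SIAM J. Optim. 8 (1998), 887-915.

[9] R.C. Lacher, Cell-like mappings and their generalizations, Bull. Amer. Math. Soc. 83 (1977), 495-552.

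[10] S. Lämmel, V. Shikhman, Optimality conditions for mathematical programs with orthogonality type constraints, Set-Valued Var. Anal. 31 (2023), 9.

[11] S. Lämmel, V. Shikhman, On mathematical programs with sign constraints and their applications in regularization theory, J. Nonlinear Var. Anal. 10 (2026), 343-361.

[12] S. Lämmel, V. Shikhman, Solving mathematical programs with complementarity constraints by disjunctive regularizations, arXiv:2605.29757, 2026.

[13] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, Math. Program. 209 (2025), 63-111.

[14] V. Shikhman, Topological approach to mathematical programs with switching constraints, Set-Valued Var. Anal. 30 (2022), 335-354.

[15] S. Smale, A Vietoris mapping theorem for homotopy, Proc. Amer. Math. Soc. 8 (1957), 604-610.

[16] O. Stein, Lifting mathematical programs with complementarity constraints, Math. Program. 131 (2012), 71-94.
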